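# Multi-Task Learning: Arbitrary Models for Multiple Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Measuring task similarity in the Square Integrable Space (SIS) allows each task to use its own kernel, or any other model class. Sharp rates are then hard to obtain, because the classes have no common basis and need not be linear. This paper determines, up to a universal constant, the best accuracy that can be guaranteed from the task graph and the single-task learning curves. We prove a comparison theorem for Gaussian regression: among all model classes with given bounds on their learning curves, the hardest to learn jointly are kernel ellipsoids with the same eigenfunctions in the same order. The theorem holds for every weighted graph, all sample sizes and all weights on the task losses. The rate is an explicit sum over the eigenvalues of matrices built from the graph Laplacian. It is attained by a method in which each task borrows a single-task learner and trains it on reweighted data. We also give a version for kernel classification under an unknown input distribution, and derive an eigenvalue inequality for the multi-kernel regularizer.

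*Key words:* multi-task learning, kernel methods, square integrable space, minimax risk, learning curves, comparison theorem

## 1. Introduction

We study multi-task learning when different tasks need different models. Graph regularization usually places all tasks in one Reproducing Kernel Hilbert Space (RKHS) [8]. Wu, Li, Hu and Jin [23] removed this restriction by comparing predictors in the SIS. They proved a representer theorem and the convergence of their empirical solution, and left generalization open. The underlying question is how much tasks with unrelated models can learn from one another.

An example shows what is at stake. Suppose that $T$ tasks lie along a path, each has $n$ samples, and the target varies smoothly along the path. A few evenly spaced tasks have models that can be learned at rate $n^{-2\alpha/(2\alpha+1)}$. One may be a kernel ball, another a class of shape-constrained functions, and another a class of neural networks. The remaining tasks have much larger models. We show in Section 6 that about $(nT)^{\alpha/(3\alpha+1)}$ easy tasks suffice for an average error of order $(nT)^{-2\alpha/(3\alpha+1)}$ over all tasks.

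In this paper, we solve the general problem. The main difficulty is that the usual analysis diagonalizes the kernel and the graph Laplacian together. Different kernels need not commute, and a nonlinear class has no kernel to diagonalize. We show that this lack of common structure never costs more than a constant factor. The proof converts any configuration that obstructs the sharing of data and learners into a hard prior for commuting kernels. Its key step is a truncation map that enforces the complexity constraint of each task while stretching every edge of the graph by at most a constant.

Our contributions are: (1) a comparison theorem, with an explicit optimal rate, for arbitrary model classes on arbitrary graphs; (2) a reduction that attains this rate using single-task learners as black boxes; (3) consequences for kernel classification and for the spectrum of the regularizer of [23].

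Section 2 discusses related work and Section 3 fixes the setting. Section 4 states the results. Section 5 gives the algorithm, Section 6 works out examples, and Section 7 concludes. The proofs are in the appendices.

## 2. Related Work

One line of work analyzes graph regularization with a common hypothesis space. Maurer [14], Yousefi et al. [24] and Wang et al. [22] give upper bounds in terms of the Laplacian. Minimax results are known for scalar signals on grids [20] and for multiple mean vectors [4], and optimal sample complexities for collaborative optimization in a common parameter space [7]. Our tasks may have different classes of very different complexity.

A second line couples different models through their predictions. Besides [23], it includes co-regularization, whose complexity for two kernels is studied in [18], and federated learning over networks of models [1]. We are not aware of earlier matching bounds for different model classes on a general graph.

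Estimation over ellipsoids and hyperrectangles is classical [17, 6]. For general intersections of ellipsoids, Juditsky and Nemirovski [12] use semidefinite duality and Gaussian priors to determine the risk up to a logarithmic factor. Our lower bound follows this approach, and avoids the logarithm by clipping the prior, as in the rounding of semidefinite programs [5]. Our single-task learners come from the local entropy method of Le Cam [13] and Birgé [3] (see also [16]), and from the estimator of Forster and Warmuth [10], as analyzed in [15]. The new step is the comparison between arbitrary classes and ellipsoids.

The following spectral results are also related. Frank, Lieb and Seiringer [11] bound the number of bound states for matrix-valued potentials in Euclidean space. Anderson et al. [2] compare the threshold ranks of signed and unsigned graphs. Our eigenvalue inequality allows any graph and a different spectrum at each vertex. The decomposition into levels in our proof is similar in spirit to that of Rumin [19].

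## 3. Premise

### 3.1. Notations

The $T$ tasks share an input distribution $P$. Their targets $f=(f_1,\dots,f_T)$ lie in the separable space $\mathcal S=\mathcal L^2(\mathcal X,P)$, with norm $\|\cdot\|$. Symmetric similarities $\delta(s,t)\ge0$ define a graph with Laplacian $L$. For a given $\varepsilon>0$, we assume

$$\mathcal E(f):=\frac12\sum_{s,t}\delta(s,t)\|f_s-f_t\|^2\le\varepsilon^2. \tag{1}$$

This is the regularization term of [23]. We write $\mathbf 1_t$ for the $t$-th basis vector of $\mathbb R^T$, $|\cdot|$ for Euclidean norms, and $f_a=\sum_ta_tf_t$. The range $U$ of $L$ consists of the vectors that sum to zero on each connected component.

In the *Gaussian model* we observe

$$Y_t=f_t+\sqrt{v_t}\,\xi_t,\qquad 1\le t\le T,$$

where $v_t>0$ and the $\xi_t$ are independent standard white noises on $\mathcal S$. A task with $n_t$ samples and noise variance $\sigma^2$ corresponds to $v_t=\sigma^2/n_t$. When $P$ is the empirical distribution of distinct shared inputs, this is exactly fixed-design multi-output regression. We use this model except in Section 4.3.

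Given loss weights $\mu_t\ge0$, the minimax risk of a class $\mathbb F\subset\mathcal S^T$ is

$$R(\mathbb F)=\inf_{\hat f}\sup_{f\in\mathbb F}\sum_t\mu_t\,\mathbb E\|\hat f_t-f_t\|^2,$$

with $R(\emptyset)=0$. Taking $\mu=\mathbf 1_t$ gives transfer to one target task. Put $V=\operatorname{diag}(v_t)$ and $M=\operatorname{diag}(\mu_t)$. For nonempty sets $F_t\subset\mathcal S$, let $R(F_1,\dots,F_T)$ be the risk of the class of all $f\in\prod_tF_t$ satisfying (1).

We use the standard two-point inequality [21]. If two data laws have total variation distance $\mathrm{TV}$ and targets $g,g'$, the average of the two squared risks of any estimator is at least

$$\tfrac14\|g-g'\|^2(1-\mathrm{TV}),\qquad\text{and}\qquad \mathrm{TV}\le\sqrt{\mathrm{KL}/2}. \tag{2}$$

### 3.2. Learning Curves and Aligned Kernels

The *learning curve* $r(F;v)$ of a nonempty set $F\subset\mathcal S$ is its single-task minimax risk at noise level $v$. We define the *spectrum* of $F$ by

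$$\lambda_{j+1}(F)=\sup_{v>0}\{r(F;v)-jv\}\in[0,\infty],\qquad j=0,1,2,\dots$$

If $F$ is the unit ball of an RKHS, projection on the first $j$ eigenfunctions shows that $\lambda_{j+1}(F)$ is at most the $(j+1)$-th eigenvalue of the kernel. For convex classes, passing from the curve to the spectrum loses only a constant.

**Proposition 3.1.** *If $F$ is convex, then for all $v>0$,*

$$r(F;v)\le\inf_{j\ge0}\{\lambda_{j+1}(F)+jv\}\le10\,r(F;v).$$

A *profile* $\lambda$ assigns to each task a sequence $\infty\ge\lambda_{t,1}\ge\lambda_{t,2}\ge\dots\ge0$ with at least one finite term. Fix an orthonormal sequence $(e_j)$ in any infinite-dimensional SIS. On its closed span define

$$\|g\|_{*t}^2=\sum_j\frac{\langle g,e_j\rangle^2}{\lambda_{t,j}},\qquad E_t=\{g:\|g\|_{*t}\le1\}.$$

Here $x/\infty=0$, $0/0=0$, and $x/0=\infty$ for $x>0$. For summable sequences, the ellipsoids $E_t$ are the unit balls of the kernels $\sum_j\lambda_{t,j}e_j(x)e_j(x')$. We call these ellipsoids and kernels *aligned*.

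A *budget* is a compact convex set $\mathcal B\subset[0,\infty)^T$ that is closed under decreasing coordinates and contains a strictly positive vector. Put $\beta(w)=\max_{\rho\in\mathcal B}w^\top\rho$, and define the aligned class

$$\mathbb F^*=\{f:\ \mathcal E(f)\le\varepsilon^2,\ (\|f_t\|^2_{*t})_t\in\mathcal B\}.$$

The cube $[0,1]^T$ gives one ball per task and $\beta(w)=\sum_tw_t$. The simplex $\{\rho\ge0:\sum_t\rho_t\le1\}$ bounds the sum of squared norms, which is the quantity penalized in [23].

## 4. Our Approach

### 4.1. Optimal Rate

For $\gamma\ge0$ and $w\in[0,\infty)^T$, let $H_j=\gamma L+\operatorname{diag}_t(w_t/\lambda_{t,j})$. Define

$$\Psi=\inf_{\gamma,w}\Big\{\gamma\varepsilon^2+\beta(w)+\sum_{j\ge1}\operatorname{tr}\big[V^{1/2}(M-H_j)V^{1/2}\big]_+\Big\}. \tag{3}$$

In the $j$-th term, all matrices are restricted to the rows and columns in $I_j=\{t:\lambda_{t,j}>0\}$, and $\operatorname{tr}[\cdot]_+$ is the sum of the positive eigenvalues. Problem (3) is convex and has $T+1$ variables. Its value is finite, since for large $w$ only finitely many terms are nonzero.

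**Theorem 4.1 (Comparison Theorem).** *There is a universal constant $C$ with the following property. Take any graph, any $\varepsilon,V,M$, any profile $\lambda$, and $\mathcal B=[0,1]^T$. If $F_1,\dots,F_T\subset\mathcal S$ are arbitrary nonempty sets with $\lambda_j(F_t)\le\lambda_{t,j}$ for all $t,j$, then*

$$R(F_1,\dots,F_T)\le C\Psi.$$

*The aligned ellipsoids satisfy the same hypothesis, and*

$$\frac{\Psi}{640}\le R(E_1,\dots,E_T)\le1600\,\Psi.$$

*In particular, $R(F_1,\dots,F_T)\le640C\,R(E_1,\dots,E_T)$.*

The sets need not be convex, bounded or related to each other. There is no decay condition on the profile and no logarithmic factor.

For convex classes with finite learning curves, take $\lambda_{t,j}=\lambda_j(F_t)$. Proposition 3.1 and the case $T=1$ of the theorem show that $E_t$ and $F_t$ then have the same learning curve up to constants. Thus $\Psi$ is the best guarantee that the curves and the graph can provide.

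When $V=vI$ and $M=I$, the rate has a simpler form. Let $\mathcal N(H)$ count the eigenvalues of $H$ below 1, and put

$$\Psi^\#=\inf_{\gamma,w}\Big\{\gamma\varepsilon^2+\beta(w)+v\sum_j\mathcal N(H_j)\Big\}. \tag{4}$$

For $x\ge0$ we have $(1-x)_+\le\mathbb 1(x<1)$ and $\mathbb 1(2x<1)\le2(1-x)_+$. Hence $\Psi\le\Psi^\#\le2\Psi$.

### 4.2. Black-Box Solution

A *choice* for task $t$ is a triple $c=(z,j,a)$, where

- $z$ is a task in the component of $t$, whose learner is borrowed;
- $j\ge0$ is an integer complexity level with $\lambda_{z,j+1}<\infty$;
- $a\in\mathbf 1_z+U$ is a vector of data weights, which may be negative.

The pooled observation $Y_a=\sum_sa_sY_s$ is an ordinary single-task observation of $f_a$ at noise level $a^\top Va$. Let $\hat g_c$ be the output of the level-$j$ learner of task $z$ on these data. A *plan* $\pi$ gives each task a finitely supported distribution $\pi_t$ on its choices, and predicts

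$$\hat f_t=\sum_c\pi_t(c)\,\hat g_c.$$

The next two theorems do not require Gaussian noise.

**Theorem 4.2 (Reduction Theorem).** *Let $\mathbb F$ be a class of targets satisfying (1), each assigned a vector $\rho(f)\in\mathcal B$. Suppose that, for some $K\ge1$, every choice and every $f\in\mathbb F$ satisfy*

$$\mathbb E\|\hat g_{z,j,a}-f_z\|^2\le K\big(\|f_a-f_z\|^2+\lambda_{z,j+1}\rho_z(f)+j\,a^\top Va\big). \tag{5}$$

*Then the infimum over plans of the maximal risk on $\mathbb F$ is at most $1600K\Psi$. The plans approaching this bound depend only on $L,\varepsilon,V,M,\lambda,\mathcal B$.*

**Theorem 4.3.** *Suppose that the data laws satisfy $\mathrm{KL}(\mathbb P_f,\mathbb P_{f'})\le2\sum_t\|f_t-f_t'\|^2/v_t$ for all $f,f'\in\mathbb F^*$. Then $R(\mathbb F^*)\ge\Psi/640$.*

Condition (5) is a single-task bound that tolerates misspecification. Appendix A shows that every set admits such learners at the rate given by its spectrum, and deduces Theorem 4.1.

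For Mercer kernels $\kappa_t$ with eigenvalues at most $\lambda_{t,j}$, consider the class

$$\mathbb F_\kappa=\{f:\ \mathcal E(f)\le\varepsilon^2,\ (\|f_t\|_{\kappa_t}^2)_t\in\mathcal B\}.$$

Let $\Pi$ project on the first $j$ eigenfunctions of $\kappa_z$, or on all of them if there are fewer. Then

$$\mathbb E\|\Pi Y_a-f_z\|^2\le\|\Pi(f_a-f_z)\|^2+\|(I-\Pi)f_z\|^2+j\,a^\top Va.$$

So (5) holds with $K=1$ and $\rho_z=\|f_z\|^2_{\kappa_z}$. The same argument applies to $\mathbb F^*$. For every budget we obtain

$$R(\mathbb F_\kappa)\le1600\Psi,\qquad \Psi/640\le R(\mathbb F^*)\le1600\Psi. \tag{6}$$

### 4.3. Practical Solution

Projection requires the eigenfunctions, and hence $P$. Under a decay condition this knowledge is unnecessary, even with random inputs and binary labels.

We observe $N$ independent triples $(t_i,x_i,y_i)$. The task $t_i$ equals $t$ with known probability $p_t>0$, and $x_i\sim P$ is independent of $t_i$. The label $y_i\in\{\pm1\}$ has conditional mean $f_{t_i}(x_i)$. Put $v_t=1/(Np_t)$.

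For a choice $(z,j,a)$ with $j\ge1$, relabel the data as $y_i'=a_{t_i}y_i/p_{t_i}$. To predict at $x_{N+1}$, let $G$ be the Gram matrix of $\kappa_z$ on all $N+1$ inputs, and set

$$A=G\big(G+(N+1)\lambda_{z,j+1}I\big)^{-1},\qquad \hat g_{z,j,a}(x_{N+1})=(1-A_{N+1,N+1})\sum_{i\le N}A_{N+1,i}\,y_i'. \tag{7}$$

For $j=0$, predict zero. Formula (7) is a ridge version of the estimator in [10].

**Theorem 4.4.** *Suppose that $0<\lambda_{t,j}<\infty$ and $\sum_{i>j}\lambda_{t,i}\le C_0\,j\lambda_{t,j+1}$ for all $t$ and $j\ge1$.*

*(a) For any Mercer kernels, the minimax risk over all $P$ under which their eigenvalues are at most $\lambda_{t,j}$, and all conditional means in $\mathbb F_\kappa$, is at most $6400(1+C_0)\Psi$. The bound is obtained by plans using (7).*

*(b) If $\rho_t\sum_j\lambda_{t,j}\le1/4$ for all $t$ and $\rho\in\mathcal B$, there are Mercer kernels and a known $P$ with these eigenvalues for which the minimax risk is at least $\Psi/640$.*

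The decay condition holds for $\lambda_{t,j}=c_tj^{-2\alpha_t}$, with $C_0$ independent of $T$, when the $\alpha_t$ lie in a fixed compact subset of $(1/2,\infty)$.

### 4.4. Relation with Existing Approach

On a finite input space, the regularizer of [23] is, up to scaling, the quadratic form of

$$H=L\otimes I+\bigoplus_tA_t,$$

where $A_t$ is a multiple of the inverse kernel operator of task $t$. Let $H^*$ be obtained by replacing each $A_t$ with the diagonal matrix of its eigenvalues in increasing order. Then $H^*$ splits into $T\times T$ matrices, as the single-kernel regularizer of [8] does. Let $\nu_k$ denote the $k$-th smallest eigenvalue.

**Theorem 4.5.** *For every graph and all positive definite $D\times D$ matrices $A_t$,*

$$\nu_m(H)\ge\frac{\nu_k(H^*)}{16000}\qquad\text{whenever }16000k<m\le TD.$$

Thus misaligned kernels cannot create many more weakly penalized directions than aligned ones.

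The termwise inequality $\nu_k(H)\ge\nu_k(H^*)$ is false. Take one unit edge, $A_1=\operatorname{diag}(\eta,1/\eta)$ and $A_2=\operatorname{diag}(1/\eta,\eta)$. As $\eta\to0$, the two lowest eigenvalues tend to $1,1$ for $H$ and to $0,2$ for $H^*$.

## 5. Implementation

The plan can be computed before seeing any data. Appendix A bounds its risk by $2K$ times a worst-case cost, built from (9), whose infimum is at most $800\Psi$. We now write the minimization of that cost as a finite convex program.

First, only finitely many levels matter. Choose $j_0$ with every $\lambda_{t,j_0+1}$ finite. Since $a^\top Va\ge1/\sum_sv_s^{-1}$, a choice whose level exceeds

$$J=\max_t\{\lambda_{t,j_0+1}\beta(\mathbf 1_t)+j_0v_t\}\sum_sv_s^{-1}$$

costs more than $(t,j_0,\mathbf 1_t)$. Second, the cost is convex in $a$, so averaging leaves one vector $a_{z,j}$ for each pair $(z,j)$.

Put $\omega_{z,j}=\sum_t\mu_t\pi_t(z,j)$ and $b_{z,j}=\omega_{z,j}(a_{z,j}-\mathbf 1_z)\in U$. The least worst-case cost is

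$$\begin{aligned}\min_{\pi,b,\gamma\ge0}\quad&\gamma\varepsilon^2+\beta\Big(\big(\textstyle\sum_j\omega_{z,j}\lambda_{z,j+1}\big)_z\Big)+\sum_{z,j}\frac{j\,|V^{1/2}(b_{z,j}+\omega_{z,j}\mathbf 1_z)|^2}{\omega_{z,j}}\\ \text{subject to}\quad&\sum_{t,z,j}\mu_t\pi_t(z,j)(\mathbf 1_t-\mathbf 1_z)(\mathbf 1_t-\mathbf 1_z)^\top+\sum_{z,j}\frac{b_{z,j}b_{z,j}^\top}{\omega_{z,j}}\preceq\gamma L.\end{aligned} \tag{8}$$

The sums run over allowed pairs with $j\le J$. If $\omega_{z,j}=0$, we require $b_{z,j}=0$ and take $a_{z,j}=\mathbf 1_z$. For the cube and the simplex, Schur complements turn (8) into a semidefinite program of size polynomial in $T$ and $J$.

**Algorithm 1**

1. Input: $L,\varepsilon,V,M,\lambda,\mathcal B$, the data and the single-task learners.
2. Solve (8) and recover $\pi_t$ and $a_{z,j}$.
3. For each task $t$, draw $(z,j)$ from $\pi_t$.
4. Train the level-$j$ learner of task $z$ on the data weighted by $a_{z,j}$.
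5. Output the result as $\hat f_t$.

Drawing one choice has the same expected-risk bound as averaging over choices. Hence $T$ training runs suffice.

## 6. Examples

In this section $V=vI$, $M=I$ and $\mathcal B=[0,1]^T$.

### 6.1. Models of Different Dimensions

Suppose that $r(F_t;v)\le d_tv$ for integers $d_t$ and all $v$. We may take $\lambda_{t,j}=\infty$ for $j\le d_t$ and zero afterwards. Let $L_j$ be the principal submatrix of $L$ on $\{t:d_t\ge j\}$. Then

$$\Psi^\#=\inf_\gamma\Big\{\gamma\varepsilon^2+v\sum_j\mathcal N(\gamma L_j)\Big\}.$$

At level $j$, the tasks with smaller models act as a zero boundary condition. That level costs nothing once $\gamma L_j\succeq I$.

### 6.2. Regularization Towards the Mean

In the previous example, let $\delta(s,t)=1/T$, so that $\mathcal E(f)=\sum_t\|f_t-\bar f\|^2$. Order the dimensions as $d_{(1)}\le\dots\le d_{(T)}$.

A nonempty $L_j$ has one eigenvalue $\#\{t:d_t<j\}/T$, and all its others equal 1. For $\gamma<1$, the total count is $\sum_td_t$. For $\gamma\ge1$, it is $d_{(k)}$ with $k=\lceil T/\gamma\rceil$. Therefore

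$$\Psi^\#=\min\Big\{v\sum_td_t,\ \min_{1\le k\le T}\Big(\frac{T\varepsilon^2}{k}+v\,d_{(k)}\Big)\Big\}.$$

The optimal guarantee is governed by a quantile of the model sizes. Relying only on the $k$ simplest models multiplies the cost of task differences by $T/k$.

### 6.3. A Few Easy Tasks on a Path

Take a path with unit weights, $\varepsilon^2=1/T$ and $v\le T$. Divide it into $q$ consecutive blocks of $\ell$ tasks. Each block contains one task $z$ with $\lambda_{z,j}=j^{-2\alpha}$. The rest of the profile is arbitrary.

Put $m=(T/v)^{1/(3\alpha+1)}$ and assume $q\ge m^\alpha$. Choose $\gamma=2T^2m^{-2\alpha}\ge2\ell^2$. Let $w_z=2\ell m^{-2\alpha}$ on the easy tasks and $w_t=0$ elsewhere. On each block, Cauchy–Schwarz gives

$$\sum_tu_t^2\le2\ell u_z^2+2\ell^2\sum_t(u_{t+1}-u_t)^2,$$

where the last sum runs over the edges of the block. So $H_j\succeq I$ for $j\ge m$.

The eigenvalues of $L$ are $4\sin^2(\pi i/2T)\ge4i^2/T^2$ for $0\le i<T$. By interlacing, $\mathcal N(H_j)\le1+T/(2\sqrt\gamma)\le2m^\alpha$ for the remaining levels. Hence

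$$\Psi/T\le4m^{-2\alpha}+2vm^{1+\alpha}/T=6\,(v/T)^{2\alpha/(3\alpha+1)}.$$

With $v=1/n$, this is the claim in Section 1.

## 7. Conclusion

We have determined the best guarantee that single-task learning curves and a task graph provide for multi-task regression. Aligned kernels are the hardest case, and their rate can be attained for arbitrary classes by reweighting data and borrowing learners.

The rate is sharp for aligned kernels and in the worst case over classes. Particular misaligned classes can be easier. The constants have not been optimized, and the learner we construct for a general set need not be computationally efficient. It remains open (1) to adapt optimally to unknown $\varepsilon$ and curves, (2) to treat other losses, and (3) to find the out-of-sample rate when all tasks are labeled on the same random inputs.

## Appendix A.

### Proof of Theorem 4.2 (Reduction Theorem)

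We need two lemmas. Call a finite sequence $(\Gamma_j)$ of symmetric $T\times T$ matrices *feasible* if each $\Gamma_j$ is supported on $I_j\times I_j$ and

$$0\preceq\Gamma_j\preceq V,\qquad\sum_j\operatorname{tr}(L\Gamma_j)\le\varepsilon^2,\qquad\sum_j\frac{\Gamma_j(t,t)}{\lambda_{t,j}}\le\rho_t\quad\text{for all }t,$$

for some $\rho\in\mathcal B$.

**Lemma A.1.** *$\Psi$ is the supremum of $\sum_j\operatorname{tr}(M\Gamma_j)$ over feasible sequences.*

*Proof.* The $T+1$ scalar constraints are affine in $(\Gamma,\rho)$. They hold strictly at $\Gamma=0$ and a positive $\rho\in\mathcal B$, so Lagrange duality has no gap. Give them multipliers $\gamma$ and $w_t$. Maximizing over $\rho$ gives $\beta(w)$. For symmetric $B$,

$$\max_{0\preceq\Gamma\preceq V}\operatorname{tr}(B\Gamma)=\operatorname{tr}[V^{1/2}BV^{1/2}]_+.$$

Applying this on each $I_j$ gives (3). □

For $g=(g_1,\dots,g_J)\in(\mathbb R^T)^J$, $\varphi\ge0$ and $u\in[0,1]$, define

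$$x_j(u)=\Big(\sum_{i<j}|g_i|^2+u^2|g_j|^2\Big)^{1/2},\qquad\chi_j(u)=\Big(1-\frac{x_j(u)}{\varphi}\Big)_+,$$

with $\chi_j=0$ if $\varphi=0$. Put $\theta_j=\int_0^1\chi_j(u)\,du$ and $\Theta(\varphi,g)=(\theta_jg_j)_{j\le J}$.

**Lemma A.2 (Truncation).**

1. *$0\le\theta_j\le1$, and $\theta_j>0$ only if $\sum_{i<j}|g_i|^2<\varphi^2$.*
2. *If $|g|\ge\varphi$, then $\varphi/4\le|\Theta(\varphi,g)|\le\varphi$.*
3. *$|\Theta(\varphi,g)-\Theta(\varphi',g')|\le3|g-g'|+2|\varphi-\varphi'|$.*

*Proof.* Part 1 is immediate. Let $\ell_j(r)$ be the length of $\{u\in[0,1]:x_j(u)<r\}$. It is 1 before the block in which the partial norm reaches $r$, and 0 after it. In that block, $\ell_j(r)^2|g_j|^2=r^2-\sum_{i<j}|g_i|^2$. Hence

$$\sum_j\ell_j(r)^2|g_j|^2=\min(r,|g|)^2.$$

Since $\frac12\ell_j(\varphi/2)\le\theta_j\le\ell_j(\varphi)$, part 2 follows.

For part 3, let $\Delta=|g-g'|+|\varphi-\varphi'|$, and note that $|x_j(u)-x_j'(u)|\le|g-g'|$. At a point where $\chi_j>\chi_j'$, we have $x_j<\varphi$. Also $(1-\chi_j')\varphi'\le x_j'$. Therefore

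$$\varphi(\chi_j-\chi_j')=\varphi(1-\chi_j')-x_j\le|\varphi-\varphi'|+x_j'-x_j\le\Delta.$$

For $\varphi>0$ this gives $\int(\chi_j-\chi_j')_+\le\Delta\ell_j(\varphi)/\varphi$. So the vector with blocks $g_j\int(\chi_j-\chi_j')_+$ has norm at most $\Delta$. This also holds for $\varphi=0$, and with the two arguments exchanged. Finally, integrate

$$\chi_jg_j-\chi_j'g_j'=\min(\chi_j,\chi_j')(g_j-g_j')+(\chi_j-\chi_j')_+g_j-(\chi_j'-\chi_j)_+g_j'.$$

The three resulting vectors have norms at most $|g-g'|$, $\Delta$ and $\Delta$. □

*Proof of Theorem 4.2.*

**Step 1: reduction to a known configuration.** Let $\mathcal K$ be the set of pairs $(\rho,\Sigma)$ with $\rho\in\mathcal B$, $\Sigma\succeq0$, $\operatorname{range}\Sigma\subset U$ and $\operatorname{tr}(L\Sigma)\le\varepsilon^2$. It is convex, and compact because $L$ is positive definite on $U$. Write $|b|_\Sigma^2=b^\top\Sigma b$, and define

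$$\operatorname{cost}_t(z,j,a)=|\mathbf 1_t-\mathbf 1_z|_\Sigma^2+|a-\mathbf 1_z|_\Sigma^2+\lambda_{z,j+1}\rho_z+j\,a^\top Va. \tag{9}$$

For $f\in\mathbb F$, let $\Sigma$ be the compression to $U$ of the Gram matrix $(\langle f_s,f_t\rangle)$. Then $(\rho(f),\Sigma)\in\mathcal K$, and $\|f_b\|=|b|_\Sigma$ for $b\in U$. By (5) and convexity of the squared norm, the risk of a plan is at most

$$2K\max_{\mathcal K}\sum_t\mu_t\sum_c\pi_t(c)\operatorname{cost}_t(c).$$

The sum is affine in $\pi$, and affine and continuous on $\mathcal K$. For such a function on two convex sets, with $\mathcal K$ compact, the minimax theorem [9] exchanges $\inf_\pi$ and $\max_{\mathcal K}$. It therefore suffices to prove, for each fixed $(\rho,\Sigma)\in\mathcal K$, that

$$\sum_t\mu_t\inf_c\operatorname{cost}_t(c)\le800\Psi. \tag{10}$$

**Step 2: decomposition into levels.** For $j\ge0$ and $b\in\mathbb R^T$, put

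$$Q_j(b)=\min_{a\in b+U}\{|a-b|_\Sigma^2+j\,a^\top Va\}.$$

This is a positive semidefinite quadratic form, which we identify with its matrix. As a minimum of nondecreasing affine functions of $j$, $Q_j(b)$ is nondecreasing and concave in $j$. Taking $a=b$ gives $Q_0=0$ and $Q_1\preceq V$. For $b\in U$ we may take $a=0$. Thus

$$0\preceq Q_j-Q_{j-1}\preceq V,\qquad Q_j(b)\le|b|_\Sigma^2\quad(b\in U). \tag{11}$$

Since $\mathbf 1_t\notin U$, we also have $Q_j(\mathbf 1_t)\to\infty$.

Let $d(s,t)=|\mathbf 1_s-\mathbf 1_t|_\Sigma$ and

$$\varphi_t=\frac1{\sqrt2}\inf_{z,j}\Big\{d(t,z)+\big(\lambda_{z,j+1}\rho_z+Q_j(\mathbf 1_z)\big)^{1/2}\Big\},$$

where the infimum is over the pairs allowed for $t$. This number is finite, and

$$\inf_c\operatorname{cost}_t(c)\le2\varphi_t^2\le\lambda_{t,j}\rho_t+Q_{j-1}(\mathbf 1_t)\qquad\text{whenever }\lambda_{t,j}<\infty. \tag{12}$$

Within a component, the triangle inequality gives $|\varphi_s-\varphi_t|\le d(s,t)$.

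Choose $J$ such that $Q_J(\mathbf 1_t)\ge\varphi_t^2$ for all $t$. For $j\le J$, set $g_j(t)=(Q_j-Q_{j-1})^{1/2}\mathbf 1_t$. Telescoping and (11) give

$$\sum_{i\le j}|g_i(t)|^2=Q_j(\mathbf 1_t),\qquad|g(s)-g(t)|^2=Q_J(\mathbf 1_s-\mathbf 1_t)\le d(s,t)^2,$$

the latter for $s,t$ in one component.

**Step 3: a feasible sequence.** Let $\Theta_t=\Theta(\varphi_t,g(t))$, with multipliers $\theta_j(t)$. Let $\Gamma_j$ be the Gram matrix of the vectors $\theta_j(t)g_j(t)/5$, $1\le t\le T$. We check the three constraints.

With $D_j=\operatorname{diag}_t\theta_j(t)$, inequality (11) and the fact that $V$ is diagonal give

$$0\preceq25\Gamma_j=D_j(Q_j-Q_{j-1})D_j\preceq D_jVD_j\preceq V.$$

By Lemma A.2(3), $|\Theta_s-\Theta_t|\le5d(s,t)$ on every edge. Hence

$$\sum_j\operatorname{tr}(L\Gamma_j)=\frac1{50}\sum_{s,t}\delta(s,t)|\Theta_s-\Theta_t|^2\le\operatorname{tr}(L\Sigma)\le\varepsilon^2.$$

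If $\theta_j(t)>0$, then $Q_{j-1}(\mathbf 1_t)<\varphi_t^2$ by Lemma A.2(1). By (12), either $\lambda_{t,j}=\infty$ or $\lambda_{t,j}\rho_t>\varphi_t^2$. In both cases $t\in I_j$ and $1/\lambda_{t,j}\le\rho_t/\varphi_t^2$. Therefore

$$\sum_j\frac{\Gamma_j(t,t)}{\lambda_{t,j}}\le\frac{\rho_t|\Theta_t|^2}{25\varphi_t^2}\le\rho_t$$

when $\varphi_t>0$, and the sum is zero when $\varphi_t=0$.

So $(\Gamma_j)$ is feasible. Lemmas A.1 and A.2(2), together with (12), give

$$\Psi\ge\frac1{25}\sum_t\mu_t|\Theta_t|^2\ge\frac1{400}\sum_t\mu_t\varphi_t^2\ge\frac1{800}\sum_t\mu_t\inf_c\operatorname{cost}_t(c).$$

This is (10). □

### Proof of Theorem 4.3

*Proof.* Fix a feasible $(\Gamma_j)_{j\le J}$. Put $h_{t,j}=\Gamma_j^{1/2}\mathbf 1_t/8$ and $\sigma_{t,j}=|h_{t,j}|$. For independent standard Gaussian vectors $Z_j\in\mathbb R^T$, define

$$f_t(Z)=\sum_jX_{t,j}e_j,\qquad X_{t,j}=\operatorname{median}\big(-\sigma_{t,j},\ \langle h_{t,j},Z_j\rangle,\ \sigma_{t,j}\big).$$

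Since $X_{t,j}^2\le\Gamma_j(t,t)$, the budget constraint always holds. The median is 1-Lipschitz in the maximum norm, so

$$\mathbb E(X_{s,j}-X_{t,j})^2\le|h_{s,j}-h_{t,j}|^2+(\sigma_{s,j}-\sigma_{t,j})^2\le2|h_{s,j}-h_{t,j}|^2.$$

Thus $\mathbb E\,\mathcal E(f(Z))\le\varepsilon^2/32$. By Markov's inequality, the set $\Omega=\{Z:f(Z)\in\mathbb F^*\}$ has probability at least $31/32$.

Fix $(t,j)$ with $\sigma_{t,j}>0$. Let $u=h_{t,j}/\sigma_{t,j}$ and $\zeta=\langle u,Z_j\rangle$. Obtain $Z'$ from $Z$ by replacing $Z_j$ with $Z_j-2\zeta u$. This reflection preserves the Gaussian measure and the event

$$\Omega'=\{Z\in\Omega,\ Z'\in\Omega,\ 1\le|\zeta|\le2\}.$$

The probability of $\Omega'$ is at least $0.27-1/16>1/5$.

On $\Omega'$, the two values of $X_{t,j}$ are $\sigma_{t,j}$ and $-\sigma_{t,j}$. Moreover, $\Gamma_j\preceq V$ gives

$$\sum_s\frac{\|f_s(Z)-f_s(Z')\|^2}{v_s}\le\frac{4\zeta^2}{64}\,u^\top\Gamma_j^{1/2}V^{-1}\Gamma_j^{1/2}u\le\frac14.$$

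The two data laws therefore have $\mathrm{KL}\le1/2$. By (2), the average of the two risks for estimating $X_{t,j}$ is at least $\sigma_{t,j}^2/2$. Integrating over $\Omega'$ shows that every estimator satisfies

$$\mathbb E\big[\mathbb 1_\Omega(\langle\hat f_t,e_j\rangle-X_{t,j})^2\big]\ge\frac{\sigma_{t,j}^2}{10}=\frac{\Gamma_j(t,t)}{640}.$$

Multiply by $\mu_t$ and sum over $t,j$. By Bessel's inequality, the maximal risk on $\mathbb F^*$ is at least $\sum_j\operatorname{tr}(M\Gamma_j)/640$. Lemma A.1 completes the proof. □

### Proof of Theorem 4.1 (Comparison Theorem)

The remaining ingredient is an application of the local entropy method [13, 3].

**Lemma A.3.** *There is a universal $K_0\ge1$ with the following property. Let $j\ge0$ be an integer, let $0\le\lambda<\infty$, and suppose that $r(F;v)\le\lambda+jv$ for all $v>0$. Then for each $v$ there is an estimator based on $Y=g+\sqrt v\,\xi$ such that*

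$$\mathbb E\|\hat g-f\|^2\le K_0(\|g-f\|^2+\lambda+jv)\qquad\text{for all }f\in F,\ g\in\mathcal S.$$

*Proof.* If $j=0$, letting $v\to\infty$ in (2) gives $\operatorname{diam}(F)^2\le4\lambda$. Any fixed point of $F$ then serves as $\hat g$.

Let $j\ge1$, and let $\eta>0$ satisfy $\eta^2\ge16\lambda$. Suppose that a ball of radius $2\eta$ contains $m\ge16$ points of $F$ at pairwise distances greater than $\eta$. At noise level $v'=32\eta^2/\ln m$, their pairwise divergences are at most $(\ln m)/4$. By Fano's inequality [21], every test among them has average error probability at least

$$1-\frac{(\ln m)/4+\ln2}{\ln m}\ge\frac12.$$

So $\eta^2/8\le r(F;v')\le\lambda+jv'$, which gives $\ln m\le512j$. Hence the part of $F$ in any ball of radius $2\eta$ is covered by at most $e^{512j}$ balls of radius $\eta$.

Put $\eta_0^2=16\lambda+2^{16}jv$. Let $F_0$ be a maximal subset of $F$ with pairwise distances greater than $2\eta_0$. Iterating the covering bound shows that a ball of radius $2^k\eta_0$ contains at most $e^{512jk}$ points of $F_0$. Let $\hat g$ minimize $\|q\|^2-2\langle Y,q\rangle$ over the countable set $F_0$.

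Given $f\in F$, choose $q_0\in F_0$ with $\|q_0-f\|\le2\eta_0$, and put

$$W=\sup_{q\in F_0}\big\{2\sqrt v\langle\xi,q-q_0\rangle-\tfrac14\|q-q_0\|^2\big\}.$$

Summing over the shells $2^k\eta_0<\|q-q_0\|\le2^{k+1}\eta_0$ gives

$$\mathbb Ee^{W/(16v)}\le\sum_{q\in F_0}e^{-\|q-q_0\|^2/(128v)}\le1+\sum_{k\ge1}e^{512j(k+1-4^k)}\le2.$$

Thus $\mathbb EW\le12v$. The objective at $q$, minus its value at $q_0$, is at least

$$\tfrac14\|q-q_0\|^2-2\|g-q_0\|^2-W.$$

Bounded subsets of $F_0$ are finite, so a minimizer exists almost surely. It satisfies $\|\hat g-q_0\|^2\le8\|g-q_0\|^2+4W$. Taking expectations and using $\|q_0-f\|\le2\eta_0$ proves the lemma. □

*Proof of Theorem 4.1.* By hypothesis, $r(F_z;v)\le\lambda_{z,j+1}+jv$ for all $v$. Applying Lemma A.3 to $Y_a$ gives (5) with $K=K_0$ and $\rho_z=1$. Theorem 4.2 yields the first claim with $C=1600K_0$.

For the ellipsoids, projection on $e_1,\dots,e_j$ gives $\lambda_{j+1}(E_t)\le\lambda_{t,j+1}$, and also (5) with $K=1$. In the Gaussian model, $\mathrm{KL}=\frac12\sum_t\|f_t-f_t'\|^2/v_t$. Theorems 4.2 and 4.3 give the two bounds. □

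## Appendix B.

### Proof of Proposition 3.1

*Proof.* The first inequality holds by definition. For the second, translate $F$ so that it contains zero. The curve is nondecreasing, since noise can be added. For $0<c\le1$ we have $cF\subset F$, so

$$r(F;c^2v)\ge r(cF;c^2v)=c^2r(F;v).$$

Fix $v_0$ with $r_0=r(F;v_0)<\infty$. These two facts give $r(F;v)\le r_0\max(1,v/v_0)$.

If $r_0\ge v_0/8$, take $j=\lceil r_0/v_0\rceil$. Then $\lambda_{j+1}(F)\le r_0$ and $jv_0\le9r_0$.

Suppose that $r_0<v_0/8$. By (2), two points of $F$ at distance $x\le\sqrt{v_0}$ satisfy $x^2\le8r_0$. So no distance equals $\sqrt{v_0}$, and by convexity none exceeds it. Hence $\lambda_1(F)\le\operatorname{diam}(F)^2\le8r_0$. □

### Proof of Theorem 4.4

*Proof.* (a) We verify (5) with $\rho_z=\|f_z\|_{\kappa_z}^2$. For $j=0$, it follows from $\|f_z\|^2\le\lambda_{z,1}\rho_z$.

Let $j\ge1$ and $\eta=\lambda_{z,j+1}$. The relabeled pairs are independent and identically distributed, with

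$$\mathbb E[y'\mid x]=f_a(x),\qquad\mathbb E[y'^2\mid x]=\sum_ta_t^2/p_t=N\,a^\top Va.$$

We follow the leave-one-out argument of [10, 15]. Add an independent pair $(x_{N+1},y_{N+1}')$, and put $b_i=\sum_{k\ne i}A_{ik}y_k'$. Since $0\le A_{ii}\le1$,

$$\big(y_i'-(1-A_{ii})b_i\big)^2-\big((1-A_{ii})y_i'-b_i\big)^2=\big(1-(1-A_{ii})^2\big)(y_i'^2-b_i^2)\le2A_{ii}y_i'^2.$$

By exchangeability, the first square has the same expectation for every $i$, namely the prediction loss of $\hat g$. The second is the squared residual of ridge regression on all $N+1$ pairs. These squared residuals sum to at most

$$\sum_i(y_i'-f_z(x_i))^2+(N+1)\eta\rho_z.$$

Average over $i$, take expectations, and subtract $\mathbb E(y'-f_a(x))^2$. This gives

$$\mathbb E\|\hat g-f_a\|^2\le\|f_z-f_a\|^2+\eta\rho_z+2a^\top Va\ \mathbb E\operatorname{tr}A.$$

We have $\operatorname{tr}A=\operatorname{tr}\hat C(\hat C+\eta I)^{-1}$, where $\hat C$ is the empirical covariance operator in the RKHS. This expression is concave in $\hat C$, and $\mathbb E\hat C$ has the same nonzero eigenvalues as the kernel. By Jensen's inequality,

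$$\mathbb E\operatorname{tr}A\le\sum_i\frac{\lambda_{z,i}}{\lambda_{z,i}+\eta}\le(1+C_0)j.$$

So (5) holds with $K=4(1+C_0)$. Neither the learners nor the plans of Theorem 4.2 depend on $P$, which proves (a).

(b) Let $P$ be uniform on the compact space $\{\pm1\}^{\mathbb N}$, and let $e_j(x)=x_j$. The aligned kernels are continuous. On $\mathbb F^*$,

$$f_t(x)^2\le\|f_t\|_{*t}^2\sum_j\lambda_{t,j}\le\frac14.$$

Two sign variables with means $u,u'\in[-\frac12,\frac12]$ satisfy $\mathrm{KL}\le\chi^2=(u-u')^2/(1-u'^2)\le\frac43(u-u')^2$. Hence

$$\mathrm{KL}(\mathbb P_f,\mathbb P_{f'})\le\frac43\sum_t\frac{\|f_t-f_t'\|^2}{v_t},$$

and Theorem 4.3 applies. □

## Appendix C.

### Proof of Theorem 4.5

*Proof.* Use the Gaussian model on $\mathcal S=\mathbb R^D$ with kernel operators $A_t^{-1}$. Let the profile consist of their eigenvalues, followed by zeros. Take the simplex budget, $\varepsilon=1$, $M=I$ and $V=vI$, where $\nu^*=\nu_k(H^*)$ and $v=1/(k\nu^*)$.

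With $\gamma=w_t=1/\nu^*$, the matrix $\bigoplus_jH_j$ equals $H^*/\nu^*$ up to a permutation of coordinates. It has fewer than $k$ eigenvalues below 1. Hence $\Psi\le2/\nu^*+kv=3/\nu^*$, and (6) gives $R(\mathbb F_\kappa)\le4800/\nu^*$.

The class $\mathbb F_\kappa$ contains $\{f:\langle f,Hf\rangle\le1\}$. In the coordinates of the first $m$ eigenvectors of $H$, it therefore contains the cube $\{\pm b\}^m$, where

$$b^2=\min\Big\{v,\frac1{m\nu_m(H)}\Big\}.$$

Adjacent vertices have data laws at total variation distance at most $\mathbb P(|N(0,1)|\le1)<0.7$. Applying (2) to each coordinate under the uniform prior gives $R(\mathbb F_\kappa)\ge0.3\,mb^2$. Combining the two bounds,

$$\min\Big\{\frac mk,\frac{\nu^*}{\nu_m(H)}\Big\}\le16000.$$

Since $m>16000k$, we conclude that $\nu_m(H)\ge\nu^*/16000$. □
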